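\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{A curvature gap for invariant exponential models\\ on compact symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Said, Bombrun and Berthoumieu found numerically that the Rao-Fisher metric of the von Mises-Fisher model on $S^{n-1}$ is negatively curved for $n=2,\ldots,8$. This paper determines how far their observation extends among finite-dimensional invariant exponential models on compact connected symmetric spaces. Its main result is a lower bound which depends neither on the space nor on the model\,: unless the model is a product of von Mises-Fisher models, it has a sectional curvature greater than $1/70$. Two further results complete this statement. The von Mises-Fisher model is a Hadamard manifold for every $n\geq2$, as those authors conjectured, and its curvature has the sharp lower bound $-1/(2(n-1))$ for $n\geq3$, a bound which fails for $n=2$. Finally, no uniform gap exists on general compact homogeneous spaces. For the matrix von Mises-Fisher model of orthonormal $2$-frames in $\R^n$, the supremum of the curvature is positive and of exact order $1/n$.
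\end{abstract}

\section{Introduction}
A Hadamard manifold is a complete simply-connected Riemannian manifold of non-positive sectional curvature. When a statistical model is a Hadamard manifold under its Rao-Fisher metric, geodesics and barycentres of its distributions are unique. Said, Bombrun and Berthoumieu~\cite{sbb} asked which location-scale models have this property, and examined the von Mises-Fisher model on $S^{n-1}$. They proved completeness, and used the warped form of the metric to check the sign of the curvature numerically for $n\leq8$. They conjectured the same sign for all $n$. The case $n=3$ had been reported in~\cite{sb}.

The von Mises-Fisher model is the simplest member of a large class~\cite{beran,cohen}. Let a compact connected Lie group $G$ act transitively by isometries on a manifold $M$. Let $W$ be a finite-dimensional $G$-invariant space of continuous real functions on $M$, strictly containing the constants. The \emph{invariant exponential model} defined by $W$ consists of the densities
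\begin{equation}\label{eq:model}
p(x|f)=\exp\left[f(x)-\psi(f)\right]\qquad f\in W/\R
\end{equation}
with respect to normalised volume. It is called a \emph{product of von Mises-Fisher models} if $W$ consists of the affine functions of some statistic $M\to S^{n_1-1}\times\cdots\times S^{n_r-1}$, which is uniformly distributed under normalised volume. One factor is allowed. Throughout, $K^+$ denotes the supremum of the sectional curvature of the Rao-Fisher metric of (\ref{eq:model}), over all points and all planes.

The main result is Theorem~\ref{th:gap} of Section~\ref{sec:gap}. When $M$ is a symmetric space and $G$ is its connected isometry group, it states that
\[
\text{either (\ref{eq:model}) is a product of von Mises-Fisher models,}\qquad\text{or}\qquad K^+>1/70 .
\]
Thus the observation of~\cite{sbb} does not extend to any other such model, even approximately or in the limit of high dimension.

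Section~\ref{sec:examples} treats two examples which delimit this result. Theorem~\ref{th:vmf} proves the conjecture of~\cite{sbb}, and gives the exact range of the curvature of the von Mises-Fisher model for $n\geq3$. Theorem~\ref{th:stiefel} shows that, on homogeneous spaces which are not symmetric, $K^+$ can be positive and arbitrarily small.

The closest earlier work, apart from~\cite{sbb,sb}, is the following. Skovgaard~\cite{skovgaard} found that the multivariate normal model has curvature $1/4$ on planes of mean directions. This phenomenon is behind the lower bounds obtained here. Cort\'es Oyarce and Petrache~\cite{cp} determined the full range of curvature of the normal model. They also bounded the curvature of an exponential model in terms of skewness, and showed that any real number occurs as a curvature of some exponential model. The Dirichlet model was shown to be negatively curved in~\cite{dirichlet}. The dually flat structure of the von Mises-Fisher model is studied in~\cite{najafi}.

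The proof of Theorem~\ref{th:gap} lets the distribution concentrate at different rates in different directions. The directions of slowest concentration can be made tangent to a symmetric subspace of rank one or two, and this removes the dependence on dimension. Section~\ref{sec:background} describes the limiting procedure. The longer proofs are in the appendices.

\section{Background on curvature and Gaussian limits}\label{sec:background}
Let $\nu$ be a probability measure, and $V\subset L^2(\nu)$ a finite-dimensional space which contains the constants and whose elements have moments of all orders. Let $\Pi$ be the orthogonal projection onto the centred elements of $V$. For centred and linearly independent $f,g\in V$, put
\begin{equation}\label{eq:curv}
K(f,g)=\frac{\|\Pi(fg)\|^2-\ip{\Pi(f^2)}{\Pi(g^2)}}{4\left(\|f\|^2\|g\|^2-\ip fg^2\right)}
\end{equation}
These numbers will be called the curvatures of $(V,\nu)$. When $V=W$ and $\nu$ belongs to (\ref{eq:model}), they are the sectional curvatures of the Rao-Fisher metric at $\nu$. This is the classical formula for the curvature of a Hessian metric~\cite{shima}, \cite[Section 4.2]{cp}. Expression (\ref{eq:curv}) depends continuously on the joint moments of order at most three of a basis of $V$.

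The functions in $W$ are real analytic. Fix $o\in M$ and use normal coordinates at $o$. Let $L_k$ be the space of Taylor terms of degree $k$ of those $f\in W$ which vanish to order at least $k$ at $o$. As in~\cite{deboor}, the space of polynomials $\cL=\bigoplus_kL_k$ has the same dimension as $W$. It is closed under differentiation, because the Killing fields of $G$ preserve $W$ and span $T_oM$. Assume that
\begin{equation}\label{eq:expose}
\text{some $\varphi\in W$ attains its maximum only at $o$, with Hessian $-\Id$.}
\end{equation}
A subspace $F\subset T_oM$ will be called a \emph{face} if it is the kernel of the Hessian at $o$ of some $\omega\in W$ which has a global maximum at $o$. Intersections of faces are faces, and so is $T_oM$. Identify the restriction $L_2|_F$ with a space $L_F$ of symmetric operators on $F$. It contains $\Id$. Let $P$ be the orthogonal projection onto $L_F$, for the scalar product $\ip AB=\tr(AB)$. Write $uv=(u\otimes v+v\otimes u)/2$, and define
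\begin{equation}\label{eq:k}
k(u,v)=\|P(uv)\|^2-\ip{P(uu)}{P(vv)}\qquad u,v\in F\text{ orthonormal}
\end{equation}
\begin{proposition}\label{prop:limit}
assume (\ref{eq:expose}), and let $F$ be a face. Then $2K^+\geq k(u,v)$ for all orthonormal $u,v\in F$. If $F$ is a line and $L_3|_F\neq0$, then $K^+\geq1/4$.
\end{proposition}
\textbf{Proof\,:} see Appendix~\ref{app:limit}.\fin

\noindent\textbf{Remark 1\,:} if $\dim F\geq2$ and $L_F$ contains all symmetric operators, then $k=1/2$ and $K^+\geq1/4$. When $L_F$ is only partly known, the second term of (\ref{eq:k}) can be eliminated. Suppose $A=\sum_ja_j\,v_jv_j\neq0$ belongs to $L_F$, with $a_j>0$ and the $v_j$ orthonormal, and let $u$ be a unit vector with $Au=0$. Since $\ip{P(uu)}{A}=0$, averaging $k(u,v_j)$ with weights $a_j$ gives
\begin{equation}\label{eq:key}
2K^+\;\geq\;\frac1{\tr A}\sum_ja_j\|P(uv_j)\|^2\;\geq\;\frac1{\tr A}\sum_ja_j\,\frac{\ip{B_ju}{v_j}^2}{\|B_j\|^2}
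\end{equation}
for any non-zero $B_j\in L_F$.\fin

\section{The curvature gap}\label{sec:gap}
\begin{theorem}\label{th:gap}
let $M$ be a compact connected Riemannian symmetric space, and $G$ the identity component of its isometry group. If the invariant exponential model (\ref{eq:model}) is not a product of von Mises-Fisher models, then $K^+>1/70$.
\end{theorem}
\smallskip

\noindent\textbf{Remark 2\,:} the space $M$ may be reducible and may have a flat factor. A product of von Mises-Fisher models has at most $2\dim M$ parameters. The bound therefore applies to the Bingham model on $S^{n-1}$ and to the matrix Fisher model on $SO(n)$, for $n\geq3$, and to the Fisher-Bingham model~\cite{mardia}. The value $1/70$ is not claimed to be optimal.\fin

\noindent\textbf{Remark 3\,:} the exponential location-scale models of~\cite{sbb} have densities proportional to $\exp[\eta D(x,\bar x)]$, with $D$ invariant. If the functions $D(\cdot,\bar x)$ and the constants span a finite-dimensional space $W$, then (\ref{eq:model}) is the smallest full exponential model containing these densities. For the von Mises-Fisher model, the two models coincide. Theorem~\ref{th:gap} concerns the full model.\fin

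The proof starts with a normalisation. A finite cover of $M$ is a product of simply-connected irreducible symmetric spaces and a torus. Pull $W$ back to this cover, and divide by the irreducible factors and the subtorus along which $W$ is constant. The Rao-Fisher metric does not change. Let $T=(f_a)$ be an orthonormal basis of $W$ in $L^2(M)$. The invariant form $\sum_adf_a^2$ is now positive definite. It is a symmetric metric on $M$, and is the one used below. Since $|T|$ is constant, the function $\varphi=\ip{T(o)}{T}$ satisfies $\varphi(o)-\varphi=|T-T(o)|^2/2$. Hence (\ref{eq:expose}) holds on the orbit $T(M)$. As $M$ is a finite cover of this orbit, the spaces $L_k$ and the faces are the same on both, and Proposition~\ref{prop:limit} applies.

The following notation is standard~\cite{helgason1}. Write $\fg=\fk\oplus\fp$ with $\fp=T_oM$, and extend the metric to an invariant scalar product on $\fg$ with $\fk\perp\fp$. Let $\fa\subset\fp$ be maximal abelian, and $\Sigma\subset\fa$ the system of restricted roots. Then $\fp=\fa\oplus\bigoplus_{\alpha>0}\fp_\alpha$, where $\fp_\alpha=\fp_{-\alpha}$ has dimension $m_\alpha$. To $\alpha\in\Sigma$ and a unit vector $Y\in\fp_\alpha$ corresponds a unit vector $Z\in\fk_\alpha\subset\fk$, with
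\begin{equation}\label{eq:bracket}
[H,Y]=\ip\alpha HZ\qquad[Z,H]=\ip\alpha HY\qquad[Z,Y]=-\alpha\qquad(H\in\fa)
\end{equation}
Let $\pi$ denote the action of $\fg_\C$ on $W_\C$. A function $f$ has weight $\mu\in\fa$ if $\pi(H)f=i\ip\mu Hf$ for $H\in\fa$. Let $\Omega$ be the set of weights of functions $f\in W_\C$ with $f(o)\neq0$.

The Cartan-Helgason theorem~\cite[Chapter V, Section 4]{helgason2} gives the following facts. Each irreducible representation occurs at most once in $L^2(M)$. Its highest weight, for a maximal torus containing $\exp\fa$ and a compatible ordering, lies in $\fa$. Its highest weight vector does not vanish at $o$. Finally, if $\Lambda$ is the set of Weyl conjugates of the non-zero highest weights of the irreducible components of $W_\C$, then
\[
n(\mu,\alpha):=\ip\mu\alpha/|\alpha|^2\in\mathbb{Z}\qquad\mu\in\Lambda,\ \alpha\in\Sigma
\]
Note that $\Lambda=-\Lambda\subset\Omega$, and that $\Lambda$ spans $\fa$ by the normalisation.

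\begin{proposition}\label{prop:weights}
for each $\mu\in\Lambda$, some function in $W$ has a global maximum at $o$ with Hessian $-A_\mu$, where
\begin{equation}\label{eq:Amu}
A_\mu=\mu\otimes\mu\ \text{ on }\fa\qquad\qquad A_\mu=|\ip\mu\alpha|\,\Id\ \text{ on }\fp_\alpha
\end{equation}
If $\alpha\in\Sigma$ and $\ip\mu\alpha>0$, then $\mu-2\alpha\in\Omega$. If real numbers $(c_\lambda)_{\lambda\in\Omega}$ satisfy $\sum c_\lambda\lambda=0$, then $\sum c_\lambda\ip\lambda\cdot^3\in L_3|_\fa$.
\end{proposition}
\smallskip

Call a subspace $\fb\subset\fa$ \emph{admissible} if $\fb=S^\perp$ for some $S\subset\Lambda$. By (\ref{eq:Amu}), the common kernel of the $A_\mu$, $\mu\in S$, is the face
\[
F(\fb)=\fb\oplus\bigoplus_{\alpha\in\Sigma\cap\fb,\ \alpha>0}\fp_\alpha
\]
The next two propositions come from estimating the curvature on these faces.

\begin{proposition}\label{prop:line}
assume $K^+\leq1/70$, and let $\R u$ be an admissible line. Then $|\ip\lambda u|$ takes only one non-zero value for $\lambda\in\Omega$. If the line contains a root $\alpha$, then $2\alpha\notin\Sigma$, and $|n(\mu,\alpha)|\leq1$ for all $\mu\in\Lambda$.
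\end{proposition}
\begin{proposition}\label{prop:plane}
assume $K^+\leq1/70$, and let $\fb$ be an admissible plane. Then the orthogonal projection of $\Lambda$ onto $\fb$ lies in the union of two lines through $0$. If $\fb$ contains a root $\alpha$, these are $\R\alpha$ and $\fb\cap\alpha^\perp$.
\end{proposition}
\smallskip

Propositions~\ref{prop:weights}--\ref{prop:plane} are proved in Appendices~\ref{app:weights} and~\ref{app:faces}.

\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:gap}\,:} assume $K^+\leq1/70$. Choose a basis $b_1,\ldots,b_r$ of $\fa$ in $\Lambda$, and let $\mu=\sum c_ib_i\in\Lambda$. If two coefficients $c_i,c_j$ were non-zero, then $b_i,b_j,\mu$ would have pairwise independent projections onto the admissible plane orthogonal to the remaining basis vectors. Proposition~\ref{prop:plane} excludes this. So $\mu=c_ib_i$. Proposition~\ref{prop:line}, for the line orthogonal to the remaining basis vectors, gives $c_i=\pm1$. Thus $\Lambda=\{\pm b_1,\ldots,\pm b_r\}$.

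The reflection in a root $\alpha$ preserves $\Lambda$. It either negates one $b_i$ or exchanges some $b_i$ with $\pm b_j$, and it fixes the other basis vectors. In the second case, the admissible plane orthogonal to the fixed vectors contains $\alpha$. The reflection exchanges the independent projections of $b_i$ and $\pm b_j$, so these are neither parallel nor orthogonal to $\alpha$. This contradicts Proposition~\ref{prop:plane}. Hence every root $\alpha$ is parallel to one $b_i$ and orthogonal to the others. The line $\R\alpha$ is admissible, and Proposition~\ref{prop:line} gives $2\alpha\notin\Sigma$ and $b_i=\pm\alpha$.

It follows that each irreducible factor of $M$ has root system $\{\pm\alpha\}$, and is therefore a sphere. The component of $W_\C$ with highest weight $\alpha$ consists of the linear functions on this sphere. The remaining $b_j$ are orthogonal to all roots. They define independent characters of the torus, which map it onto a product of circles. There are no other non-constant components, so the model is a product of von Mises-Fisher models.\fin

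\section{Examples\,: spheres and Stiefel manifolds}\label{sec:examples}
\subsection{The von Mises-Fisher model}
This model has densities proportional to $\exp\ip zx$ on $S^{n-1}$, with $z\in\R^n$. Put $\eta=|z|$ and $R=I_{n/2}/I_{n/2-1}$, a ratio of modified Bessel functions. Away from $z=0$, the Rao-Fisher metric is the warped metric~\cite{sbb}, \cite[Proposition 3.3]{najafi}\footnote{In the expression of $\beta^2$ in Proposition 2 of the arXiv version of~\cite{sbb}, the Bessel ratio should carry a minus sign. It then agrees with (\ref{eq:warped}).}
\begin{equation}\label{eq:warped}
dr^2+\beta^2\,ds^2_{S^{n-1}}\qquad dr^2=R'(\eta)\,d\eta^2\qquad\beta^2=\eta R(\eta)
\end{equation}
Its radial and surface curvatures are $K^r=-\partial_r^2\beta/\beta$ and $K^s=(1-(\partial_r\beta)^2)/\beta^2$. For $n\geq3$, the sectional curvatures at $z$ fill the interval between them. For $n=2$, the only curvature is $K^r$.

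\begin{theorem}\label{th:vmf}
for every $n\geq2$, the von Mises-Fisher model is a Hadamard manifold, whose curvature vanishes at $z=0$ and is negative elsewhere. For $n\geq3$ and $\eta>0$,
\begin{equation}\label{eq:pinch}
-\frac1{2(n-1)}<K^r(\eta)<K^s(\eta)<0
\end{equation}
and both curvatures tend to the lower bound as $\eta\to\infty$. For $n=2$, the curvature tends to $-1/2$, but takes values below $-1/2$.
\end{theorem}
\textbf{Proof\,:} the parameter space $\R^n$ is simply-connected, and it is complete by~\cite[Proposition 7]{sbb}. The statements about curvature are proved in Appendix~\ref{app:vmf}.\fin

\noindent\textbf{Remark 4\,:} products of von Mises-Fisher models therefore have $K^+=0$. In the setting of Theorem~\ref{th:gap}, $K^+$ never belongs to $(0,1/70]$. Theorem~\ref{th:vmf} also explains why the two limits tabulated in~\cite{sbb} agree, a question left open there. It shows that the monotone decrease suggested by those computations does not hold for $n=2$.\fin

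\subsection{The matrix von Mises-Fisher model of $2$-frames}
Let $M=\{x\in\R^{n\times2}:x^tx=\Id\}$ and $G=SO(n)$, and let $W$ consist of the affine functions of $x$.
\begin{theorem}\label{th:stiefel}
there is an absolute constant $C$ such that this model satisfies $1/(4n)<K^+\leq C/n$ for all $n\geq9$. In particular, Theorem~\ref{th:gap} fails for general compact homogeneous spaces, whatever positive constant replaces $1/70$.
\end{theorem}
\smallskip

\noindent\textit{Proof of the lower bound\,:} let $o=(e_1,e_2)$. Condition (\ref{eq:expose}) holds for the induced metric, with $\varphi(x)=\tr(o^tx)$. Take $F=T_oM$, of dimension $2n-3$. The space $L_F$ consists of the forms $\xi\mapsto\tr(S\xi^t\xi)$, with $S$ a symmetric $2\times2$ matrix. If $S$ has eigenvalues $\pm1$, the corresponding operator has eigenvalues $\pm1$, each $n-2$ times, and $0$ once. For $u=e_3e_1^t$ and $v=e_3e_2^t$, formula (\ref{eq:k}) gives
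\[
2K^+\geq k(u,v)=\frac1{n-2}-\frac1{2n-3}>\frac1{2n}
\]
\textit{Proof of the upper bound\,:} by~\cite[Theorem D]{cp}, the sectional curvatures at a point are at most $\gamma^2/2$, where $\gamma$ is the largest absolute skewness of a non-constant function in $W$. It is enough to show $\gamma=O(n^{-1/2})$, uniformly in the parameter.

After a rotation, both the log-density and the given function depend only on the top $4\times2$ block $X$ of $x$. Under the uniform distribution, $X$ has density proportional to $\det(\Id-X^tX)^N$ on $\{X^tX<\Id\}$, where $N=(n-7)/2\geq1$~\cite[Chapter 7]{eaton}. Under the model, its density is proportional to $e^{-Nh}$, where
\[
h(X)=-\log\det\begin{pmatrix}\Id&X\\X^t&\Id\end{pmatrix}+\text{an affine function of }X
\]
This function is self-concordant. Choose affine coordinates on $\R^8$ in which its minimum is $h(0)=0$, with Hessian $\Id$. By~\cite[Theorems 4.1.7 and 4.1.8]{nesterov},
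\[
h_-(|X|)\leq h(X)\leq h_+(|X|)\qquad h_-(t)=t-\log(1+t)\qquad h_+(t)=-t-\log(1-t)
\]
where $h$ and $h_+$ are infinite outside their domains. The function $|X|^2/2$ obeys the same bounds. Also, $h_+(t)-h_-(t)\leq t^3$ for $t\leq1/2$, and $Nh_-(t/\sqrt N)\geq h_-(t)$. Treating $|y|\leq\sqrt N/2$ and $|y|>\sqrt N/2$ separately gives
\[
\left|e^{-Nh(y/\sqrt N)}-e^{-|y|^2/2}\right|\leq8N^{-1/2}\,|y|^3(1+|y|)\,e^{-|y|}
\]
So the moments of order at most three of $y=\sqrt NX$ differ from standard normal moments by $O(N^{-1/2})$, with an absolute constant. This is the required bound on $\gamma$.\fin

\appendices
\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Let $\omega$ define the face $F$, and let $-A$ be its Hessian. Two limits are taken in succession.

Fix $s>0$. The function $\varphi+s\omega$ has a unique maximum at $o$, with Hessian $-(\Id+sA)$. Choose a basis $(f_a)$ of $W$ whose leading Taylor terms $h_a$, of degrees $k_a$, form a basis of $\cL$. Consider the density proportional to $e^{t(\varphi+s\omega)}$, and let $t\to\infty$. The mass outside a small neighbourhood of $o$ decays exponentially. Inside it, rescale the coordinates by $\sqrt t$ and use dominated convergence. The joint moments of the $t^{k_a/2}f_a$ converge to those of the $h_a$ under the normal distribution $\nu_s=\mathcal N(0,(\Id+sA)^{-1})$. Thus all curvatures of $(\cL,\nu_s)$ are at most $K^+$.

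Next, use coordinates $(y,z)\in F\oplus F^\perp$. The terms of lowest degree in $z$ of the elements of $\cL$ span a space $\cL'$ of the same dimension. This space is graded by the degree in $z$, and is closed under differentiation in $z$. Its part of degree zero is $\cL|_F$. Choose a basis of $\cL$ whose lowest terms form a basis of $\cL'$, and multiply each element of lowest degree $j$ by $s^{j/2}$. As $s\to\infty$, the joint moments under $\nu_s$ converge to those of the lowest terms under $\nu'=\mathcal N(0,\Id_F)\otimes\mathcal N(0,(A|_{F^\perp})^{-1})$. So all curvatures of $(\cL',\nu')$ are at most $K^+$.

Under $\nu'$, the conditional expectation of a polynomial given $y$ is a linear combination of its $z$-derivatives at $z=0$. It therefore maps $\cL'$ into $\cL|_F$. Consequently, a function of $y$ has the same projection onto $\cL'$ as onto $\cL|_F$. Hence all curvatures of $(\cL|_F,\mathcal N(0,\Id_F))$ are at most $K^+$.

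The space $\cL|_F$ contains $|y|^2$ and is closed under differentiation. So it contains all linear forms, and is preserved by $e^{-\Delta/2}$. This operator maps homogeneous polynomials of different degrees into orthogonal spaces of Hermite polynomials. It follows that $\Pi$ maps $\ip{By}y$ to $\ip{(PB)y}y-\tr(PB)$. Since $\ip{By}y$ and $\ip{B'y}y$ have covariance $2\ip B{B'}$, formula (\ref{eq:curv}) for $f=\ip uy$ and $g=\ip vy$ equals $k(u,v)/2$.

If $F$ is a line and $y^3\in\cL|_F$, take $f=y$ and $g=y^2-1$. Then (\ref{eq:curv}) equals $(10-8)/8=1/4$.\fin

\section{Proof of Proposition~\ref{prop:weights}}\label{app:weights}
Let $f$ be a Weyl translate of a highest weight vector, with weight $\mu$ and $f(o)=1$. Such functions are known as higher-rank Gaussian beams, see~\cite{marshall}. The properties needed here are derived directly.

Let $\fq\subset\fg_\C$ be the sum of the eigenspaces of $-i\ad\mu$ with non-negative eigenvalue. By the highest weight property, $\pi(X)f=i\ip\mu Xf$ for $X\in\fq$, the scalar product being extended bilinearly.

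\smallskip
\noindent\textit{The maximum\,:} let $|f|$ be maximal at $x=g\cdot o$. The linear form $X\mapsto(\pi(X)f)(x)/f(x)-i\ip\mu X$ is purely imaginary on $\fg$ and vanishes on $\fq$. So it vanishes on $\fq+\bar\fq=\fg_\C$. Evaluating it on the isotropy algebra of $x$ shows that $\mu'=\mathrm{Ad}(g^{-1})\mu$ lies in $\fp$. After multiplying $g$ on the right by an element fixing $o$, the vector $\mu'$ lies in the same closed chamber of $\fa$ as $\mu$. These vectors are $G$-conjugate, and are both dominant for a compatible ordering of the roots of $\fg$. Hence $\mu'=\mu$. The centraliser of $\mu$ is connected and acts on $f$ by a unitary character, so $|f(x)|=1$. Thus $\mathrm{Re}\,f$ has a global maximum at $o$. Taking $x=o$ above also gives $(\pi(X)f)(o)=i\ip\mu X$ for all $X$.

\smallskip
\noindent\textit{The Hessian\,:} on $\fa$, it is $-\mu\otimes\mu$. Take $Y,Z$ as in (\ref{eq:bracket}), with $\ip\mu\alpha\geq0$. Then $Y-iZ\in\fq$, so $\pi(Y)f=i\pi(Z)f$. Any function in the image of $\pi(Z)$ vanishes at $o$. Therefore, for $Y'\in\fp$,
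\begin{equation}\label{eq:hess}
(\pi(Y')\pi(Y)f)(o)=i\,(\pi([Y',Z])f)(o)=-\ip{[Z,\mu]}{Y'}=-\ip\mu\alpha\ip Y{Y'}
\end{equation}
This proves (\ref{eq:Amu}). The function $\pi(Y+iZ)^2f$ has weight $\mu-2\alpha$, and its value at $o$ is $2(\pi(Y)^2f)(o)=-2\ip\mu\alpha$. This proves the second statement.

\smallskip
\noindent\textit{The cubic terms\,:} the function $\pi(Y)f=\frac12\pi(Y+iZ)f$ has weight $\mu-\alpha$ and vanishes at $o$. So it vanishes on the flat $\exp(\fa)\cdot o$. By (\ref{eq:hess}), its gradient at $o$ is a non-zero multiple of $Y$ when $\ip\mu\alpha>0$, and such a $\mu$ exists for every $\alpha$.

For $\lambda\in\Omega$, choose $f_\lambda$ of weight $\lambda$ with $f_\lambda(o)=1$. If $\sum c_\lambda\lambda=0$, the gradient of $\sum c_\lambda f_\lambda$ at $o$ is orthogonal to $\fa$. Subtracting functions of the kind just described gives $h\in W_\C$ with $dh(o)=0$, which agrees with $\sum c_\lambda f_\lambda$ on the flat.

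The geodesic symmetry $s_o$ negates weights. By multiplicity one, it maps each irreducible component of $W_\C$ to its complex conjugate, so it preserves $W_\C$. The odd function $h-h\circ s_o$ vanishes to order three at $o$. On $\fa$, its cubic term is a non-zero multiple of $\sum c_\lambda\ip\lambda\cdot^3$. Taking real or imaginary parts completes the proof.\fin

\section{Proof of Propositions~\ref{prop:line} and~\ref{prop:plane}}\label{app:faces}
Let $\fb=S^\perp$ and $F=F(\fb)$, and write $\bar\mu$ for the projection of $\mu$ onto $\fb$. The face $F$ consists of the vectors of $\fp$ which commute with $S$ and are orthogonal to it. It is a Lie triple system, with maximal abelian subspace $\fb$, roots $\Sigma\cap\fb$, and multiplicities $m_\alpha$. Let $G_F$ be the connected group with Lie algebra $[F,F]$. It fixes $o$ and preserves $F$ and $W$, so it preserves $L_F$. Also, $A_\mu|_F\in L_F$ for every $\mu\in\Lambda$.

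\smallskip
\noindent\textbf{Proof of Proposition~\ref{prop:line}\,:} suppose first that $\fb$ contains roots $\alpha$ and $2\alpha$. Then $F$ is the tangent space of a complex, quaternionic or octonionic projective space, and $G_F$ is transitive on its unit sphere. Let $E_v$ be the projection onto the complex, quaternionic or octonionic line through a unit vector $v$. Its rank is $e\in\{2,4,8\}$. For $v=\alpha/|\alpha|$, this line is $\fb\oplus\fp_{2\alpha}$. Choose $\mu$ with $j=n(\mu,\alpha)>0$. By (\ref{eq:Amu}),
\[
|\alpha|^{-2}A_\mu|_F=(j^2-2j)\,vv+jE_v+j\,\Id
\]
By transitivity, the right-hand side belongs to $L_F$ for every unit $v$. Summing over an orthonormal basis of a line gives $E_v\in L_F$.

Apply (\ref{eq:key}) with $A=E_v$ and a unit vector $w$ in its kernel. For each unit $v_j$ in the range of $A$, the plane spanned by $w,v_j$ is totally real. So the lines through $v_\pm=(w\pm v_j)/\sqrt2$ are orthogonal. The operator $B_j=E_{v_+}-E_{v_-}$ has $\|B_j\|^2=2e$ and $\ip{B_jw}{v_j}=1$. This gives $K^+\geq1/(4e)\geq1/32$, which is excluded.

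Suppose next that $\Sigma\cap\fb=\{\pm\alpha\}$. Then $G_F$ acts as $SO(F)$, so $L_F$ is either $\R\,\Id$ or the space of all symmetric operators. Remark 1 excludes the latter. With $j=n(\mu,\alpha)$, the eigenvalues $j^2|\alpha|^2$ and $|j||\alpha|^2$ of $A_\mu|_F$ are therefore equal, so $|j|\leq1$. Moreover $L_3|_F=0$. Indeed, the derivatives of a cubic in this space are multiples of $|y|^2$, so its symmetric trilinear form is $l(a)\ip bc$ for some linear form $l$. Taking $b=c\perp a$ and using symmetry gives $l=0$.

If $\fb$ contains no root, then $L_3|_F=0$ by Proposition~\ref{prop:limit}. In all cases, Proposition~\ref{prop:weights} now shows that $\sum c_\lambda\ip\lambda u^3=0$ whenever $\sum c_\lambda\lambda=0$. So there is $H\in\fa$ with $\ip\lambda u^3=\ip\lambda H$ for all $\lambda\in\Omega$. Taking $\lambda\in S$ gives $H\in\R u$. Hence $\ip\lambda u^2$ takes only one non-zero value.\fin

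\noindent\textbf{Proof of Proposition~\ref{prop:plane}\,:} there are three cases.

\smallskip
\noindent\textit{No root in $\fb$\,:} here $F=\fb$ and $A_\mu|_F=\bar\mu\otimes\bar\mu$. Three pairwise independent $\bar\mu$ would give all symmetric operators on $F$, which Remark 1 excludes.

\smallskip
\noindent\textit{Every root in $\fb$ is parallel or orthogonal to a root $\alpha\in\fb$\,:} let $w$ span $\fb\cap\alpha^\perp$. Then $F=F_1\oplus F_2$, where $F_1\ni\alpha$ and $F_2\ni w$ are commuting Lie triple systems of rank one, of dimensions $d_1\geq2$ and $d_2\geq1$. Suppose some $\bar\mu$ is neither parallel nor orthogonal to $\alpha$, and let $\mu'$ be the reflection of $\mu$ in $\alpha$. Then $(A_\mu-A_{\mu'})|_F$ is a non-zero multiple of $\alpha w$. The group $G_F$ is transitive on pairs consisting of a line in $F_1$ and a line in $F_2$. So $uv\in L_F$ for all $u\in F_1$ and $v\in F_2$.

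Let $E_i$ be the projection onto $F_i$, and $d=d_1+d_2$. Then $PE_1=(d_1/d)\Id+B$ and $PE_2=(d_2/d)\Id-B$ with $\tr B=0$. Thus $\ip{PE_1}{PE_2}\leq d_1d_2/d$. Averaging $k(u,v)$ over orthonormal bases of $F_1$ and $F_2$ gives
\[
2K^+\geq\frac12-\frac{\ip{PE_1}{PE_2}}{d_1d_2}\geq\frac12-\frac1d\geq\frac16
\]
which is excluded.

\smallskip
\noindent\textit{$\Sigma\cap\fb$ is irreducible of rank two\,:} it will be shown that this case cannot occur. Below, all roots belong to $\fb$. Choose $\mu\in\Lambda$ with $\bar\mu\neq0$, and order the roots so that $\bar\mu$ is dominant. Let $u\in\fb$ be a unit vector orthogonal to $\bar\mu$. The line $\R u$ is admissible. If $n(\mu,\alpha)>0$, then $\Omega$ contains both $\mu-2\alpha$ and the reflection $\mu-2n(\mu,\alpha)\alpha$. By Proposition~\ref{prop:line},
\begin{equation}\label{eq:small}
n(\mu,\alpha)\in\{0,1\}\quad\text{for every positive root $\alpha$ not parallel to $\bar\mu$}
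\end{equation}
A simple root is not dominant, so (\ref{eq:small}) applies to both simple roots. This leaves at most three candidates for $\bar\mu$ in each root system.

In type $A_2$, they are twice a fundamental weight, or twice the highest root. In type $G_2$, only twice the dominant short root satisfies (\ref{eq:small}). In types $B_2$ and $BC_2$, with simple roots $e_1-e_2$ and $e_2$, the candidates are $3e_1+e_2$, $2e_1$ and $e_1+e_2$. The first violates (\ref{eq:small}) for $\alpha=e_1$. For the second, $\R e_2$ is admissible and a Weyl conjugate $\mu'$ of $\mu$ has $n(\mu',e_2)=2$, contrary to Proposition~\ref{prop:line}. The third occurs only in type $B_2$, since $n(\mu,2e_2)=1/2$. In particular, $\Sigma\cap\fb$ is reduced.

Now apply (\ref{eq:key}) to $A=A_\mu|_F$ and $u$. Put $a_\alpha=\ip\mu\alpha$. For $a_\alpha>0$ and $Y,Z$ as in (\ref{eq:bracket}), the operator $B=[\ad Z,A]$ belongs to $L_F$, since $Z\in[F,F]$. It is claimed that
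\begin{equation}\label{eq:B}
\ip{Bu}Y=-a_\alpha\ip\alpha u\qquad\|B\|^2\leq a_\alpha^2\left(2|\bar\mu-\alpha|^2+\rho_\alpha\right)\qquad\rho_\alpha=\sum_{\gamma>0,\,\gamma\neq\alpha}m_\gamma\frac{\ip\gamma\alpha^2}{|\alpha|^2}
\end{equation}
To see this, split $F$ into $\fb\oplus\R Y$, the complement of $Y$ in $\fp_\alpha$, and $F'=\bigoplus_{\gamma>0,\gamma\neq\alpha}\fp_\gamma$. Each is invariant under $A$ and $\ad Z$. On the first, (\ref{eq:bracket}) gives $BH=a_\alpha\ip{\bar\mu-\alpha}HY$ and $BY=a_\alpha(\bar\mu-\alpha)$. On the second, $B=0$. On the third, $\ad Z$ maps $\fp_\gamma$ into $\fp_{\gamma+\alpha}+\fp_{\gamma-\alpha}$, changing the eigenvalue of $A$ by at most $a_\alpha$. So $\|B|_{F'}\|\leq a_\alpha\|\ad Z|_{F'}\|$.

It remains to compute this last norm. The orthonormal vectors $\alpha/|\alpha|,Y,Z$ span a copy of $\mathfrak{su}(2)$, in which $Z$ is conjugate to $\alpha/|\alpha|$. Hence $\ad Z$ has squared norm $2\rho_\alpha$ on the module $\bigoplus_{\gamma>0,\gamma\neq\alpha}(\fp_\gamma\oplus\fk_\gamma)$. For $0\neq H\in\fb\cap\alpha^\perp$, the operator $\ad H$ commutes with $\ad Z$, and maps the $\fp$-part of this module bijectively onto its $\fk$-part. Each part therefore contributes $\rho_\alpha$, and (\ref{eq:B}) follows.

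Substituting into (\ref{eq:key}), and dropping the term of the eigenvector $\bar\mu$, gives
\begin{equation}\label{eq:ranktwo}
2K^+\;\geq\;\frac1{\tr A}\sum_{\alpha>0}\frac{m_\alpha a_\alpha\ip\alpha u^2}{2|\bar\mu-\alpha|^2+\rho_\alpha}\qquad\qquad\tr A=|\bar\mu|^2+\sum_{\alpha>0}m_\alpha a_\alpha
\end{equation}
The possible multiplicities are listed in~\cite[Chapter X]{helgason1}. They are $m\in\{1,2,4,8\}$ in type $A_2$, and $m\in\{1,2\}$ in type $G_2$. In type $B_2$, the long and short roots have multiplicities $(l,m)=(2,2)$, $(3,4)$, or $(1,m)$ with $m\geq1$. The bound (\ref{eq:ranktwo}) is scale-invariant, so short roots may be given length one. The non-zero terms occur in equal pairs, and each row below describes one pair.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|cccc|c|l}
\text{type and }\bar\mu&a_\alpha&\ip\alpha u^2&|\bar\mu-\alpha|^2&\rho_\alpha&\tr A&\text{right-hand side of (\ref{eq:ranktwo})}\\\hline
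A_2,\ 2\times\text{fund. weight}&1&\frac14&\frac13&\frac m2&\frac43+2m&\frac{9m}{(4+3m)(4+6m)}\geq\frac9{182}\\
A_2,\ 2\times\text{root}&1&\frac34&3&\frac m2&4+4m&\frac{3m}{(12+m)(4+4m)}\geq\frac3{104}\\
B_2,\ e_1+e_2&1&\frac12&1&2l&2+2l+2m&\frac m{4(1+l)(1+l+m)}\geq\frac1{32}\\
G_2,\ \text{short pair}&1&\frac34&3&5m&4+10m&\frac{3m}{8+20m}\left(\frac1{6+5m}+\frac3{2+3m}\right)\geq\frac7{128}\\
\phantom{G_2,}\ \text{long pair}&3&\frac34&1&3m&&
\end{array}
\]
In every case $K^+\geq3/208>1/70$, a contradiction.\fin

\section{Proof of Theorem~\ref{th:vmf}}\label{app:vmf}
The method is to construct barriers from a Riccati equation, as is done for bounds on Bessel ratios in~\cite{segura}. Put $d=n-1$, and let a dot denote $\eta\,\partial_\eta$. Recall that $R'=1-R^2-dR/\eta$. Define $b=\beta^2=\eta R$ and $q=\eta R'/R>0$. Since $\eta/R=q+b+d$,
\[
\dot b=b(1+q)\qquad\qquad\dot q=(d+q)(1-q)-2qb
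\]
The power series of $R$ gives $b\sim\eta^2/n$ and $1-q\sim2\eta^2/(n(n+2))$ as $\eta\to0$. As $\dot q<0$ wherever $q=1$, it follows that $0<q<1$ for all $\eta>0$. Introduce
\[
w=-\frac{\dot q}{q(1-q)}\qquad\qquad y=\frac{2qb}{1-q}=d+q+qw
\]
Logarithmic differentiation gives $\dot y=y(1+q-w)$, and therefore
\begin{equation}\label{eq:w}
q\dot w=y(1+q-w)+q(1-q)\,w(1+w)
\end{equation}
By (\ref{eq:warped}), $(\partial_r\beta)^2=(1+q)^2/(4q)$. The radial curvature is minus the derivative of this quantity with respect to $b$. Hence
\begin{equation}\label{eq:KK}
K^s=-\frac{(1-q)^2}{4qb}=-\frac{1-q}{2y}\qquad\qquad K^r=w\,K^s
\end{equation}
As $\eta\to0$, one has $y\to d+3$ and $w\to2$, so both curvatures tend to zero. As $\eta\to\infty$, the asymptotic series $R\sim1-d/(2\eta)+\cdots$ may be differentiated term by term, because of the Riccati equation. It gives $q\sim d/(2\eta)$, $w\to1$ and $y\to d$. So both curvatures tend to $-1/(2d)$.

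\smallskip
\noindent\textit{The sign\,:} the right-hand side of (\ref{eq:w}) is positive wherever $w=1$. Since $w$ starts at $2$, it remains greater than $1$. By (\ref{eq:KK}), $K^r<K^s<0$.

\smallskip
\noindent\textit{The lower bound for $n\geq3$\,:} here $d\geq2$. Wherever $w=7/3$, the right-hand side of (\ref{eq:w}) is at most
\[
\left(2+\tfrac{10}3q\right)\left(q-\tfrac43\right)+\tfrac{70}9\,q(1-q)=-\tfrac89\left(3-6q+5q^2\right)<0
\]
So $w<7/3$ throughout. Next, for any $d\geq1$, let $\kappa=-K^r=(1-q)w/(2y)$. From (\ref{eq:w}),
\begin{equation}\label{eq:kappa}
qw\,\dot\kappa/\kappa=\Phi(w):=qw^2-(d+q^2)\,w+(d+q)(1+q)
\end{equation}
Put $s=d-(d+1)q$. The equality $\kappa=1/(2d)$ holds exactly when $s>0$ and $w=w_*:=(d+q)/s$. Substitution gives
\begin{equation}\label{eq:star}
\Phi(w_*)=(d+2)(d+q)\,q^2\,(1-s)/s^2
\end{equation}
Suppose $d\geq2$ and $\kappa$ reaches $1/(2d)$. At the first such $\eta$, one has $\dot\kappa\geq0$, so $s\leq1$. Then $q\geq(d-1)/(d+1)\geq1/3$, and $w\geq d+q\geq7/3$. This contradiction proves (\ref{eq:pinch}).

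\smallskip
\noindent\textit{The case $n=2$\,:} suppose $\delta=1/2-\kappa$ is non-negative for all $\eta$. For large $\eta$, one has $\delta=s(w_*-w)/(2y)\leq(w_*-w)/2$. By (\ref{eq:star}), $\Phi(w_*)\geq6q^3$, while
\[
\Phi(w)-\Phi(w_*)=(w_*-w)\left(1+q^2-q(w+w_*)\right)\geq\delta
\]
Since $\kappa/(\eta qw)\to1$, equation (\ref{eq:kappa}) gives $\partial_\eta\delta\leq-\delta/2-3q^3$ for large $\eta$. Thus $\partial_\eta(e^{\eta/2}\delta)\leq-3q^3e^{\eta/2}$, which tends to $-\infty$. This is incompatible with $\delta\geq0$. Hence $K^r<-1/2$ for some $\eta$.\fin

\end{document}
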